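# HOW RARELY CAN OPTIMAL POKER REACH SHOWDOWN? SHARP LAWS FOR THE FREE OBSERVATION CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A poker agent sees its opponent's cards only at showdown. The largest showdown rate it can obtain without becoming exploitable, its *free capacity*, can be computed for any given game by a linear program. We ask how small this rate can be when the opponent also plays optimally. We answer for two-player poker with independent, uniformly distributed hand ranks and an arbitrary betting tree. With stacks of $S$ antes, every equilibrium reaches showdown with probability $\Omega(1/S)$. With $r$ betting rounds, every equilibrium does so with probability $\Omega(\exp(-\sqrt{2r\ln r}))$, regardless of stacks, bet sizes and number of raises. One explicit family of trees matches the first bound up to a constant factor and the second up to a lower-order term in the exponent. Suppressing showdowns entirely is surprisingly cheap: the least total exploitability that permits it is $\Theta(1/\min\{\log S,\sqrt r\})$.

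## 1 Introduction

Opponent models in poker are built from censored data, because a hand that ends in a fold discloses no private cards. An agent can obtain more showdowns by calling more often, but this can make it exploitable. Anonymous (2026) and Guo (2026) describe the tradeoff by a capacity curve, the largest observation rate available within an exploitability budget $\varepsilon$.

The intercept of this curve is the information available at no risk. Anonymous (2026) identifies it with a maximum over equilibrium plans and finds it positive on Leduc Hold'em. That calculation does not explain why it should be positive. Mixing in a strategy that always calls gives a lower bound proportional to $\varepsilon$, which says nothing at $\varepsilon=0$. Could the betting rules lead two optimal players to hide essentially every hand?

This paper answers the question for poker with ranked hands. Optimal players can hide almost every hand, but stack depth and the number of rounds each impose a limit. The least equilibrium showdown rate, and the least free capacity against an optimal opponent, are both

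$$\exp\Big(-(1+o(1))\min\big\{\ln S,\ \sqrt{2r\ln r}\big\}\Big).$$

The analysis has three parts.

- **We prove** lower bounds on the showdown rate that hold on every betting tree and extend to approximate equilibria (Theorem 4.1).
- **We construct** trees on which all nearly optimal pairs of plans come close to these bounds. With enough rounds, the capacity curve against any optimal opponent lies below $3\varepsilon+O(1/S)$ (Theorems 5.1 and 6.1).
- **We determine**, up to constant factors, the least exploitability at which no hand is ever shown (Theorem 6.2).

The results concern the total showdown rate in games without community cards. They do not cover Leduc Hold'em, and the absolute constants are not optimized.

## 2 Related Work

The closest works are Anonymous (2026, Theorem 5.2 and Corollary 5.3) and Guo (2026, Theorem 5). Both show that the capacity curve of a fixed game is concave and piecewise affine. Guo also converts capacity into sample-size bounds and notes that individual targets can have zero capacity at zero budget. Hoehn et al. (2005) choose among equal-value strategies to learn faster, and Davis et al. (2019) probe with a strategy that never folds. We know of no earlier positive lower bound on the equilibrium showdown rate that is uniform over betting trees.

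Poker with independent uniform hands has been solved for many particular trees (von Neumann & Morgenstern, 1944; Newman, 1959; Cutler, 1975; Ferguson et al., 2007; Spears, 2026). We use three classical devices: the calling frequency that makes a bluff break even, geometric bet sizes, and the compounding of bluffs over several rounds (Chen & Ankenman, 2006; Ferguson & Ferguson, 2007). Lemma 5.2 restates the last of these.

Lemma 4.2 is a decomposition form of the square-root principle for two-party full-information protocols (Goldreich et al., 1998). Comparing types by letting one imitate another is standard in mechanism design (Myerson, 1981). Deterring a deviation by capping each hand's counterfactual value is familiar from subgame solving (Burch et al., 2014).

## 3 Preliminaries

**Definition 3.1 (Ranked poker).** Fix $S\ge2$ and an integer $r\ge1$. In a game of the class $\mathcal G(S,r)$, two players each ante 1 and privately receive independent uniform ranks in $\{1,\dots,K\}$, for some $K\ge2$. Smaller ranks are stronger. Play follows a finite public betting tree with at most $r$ rounds.

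- A player facing a bet may call or fold. A player not facing a bet may check.
- Each node also has an arbitrary, possibly empty, menu of bets or raises. No player's total contribution may exceed $S$.
- A round ends with a call or with two consecutive checks.

A player who folds loses its contribution. If nobody folds, both have contributed the same *stake*, and the stronger hand wins that amount at showdown. A tie pays zero.

A *public plan* $\xi$ is a sequence-form plan for one player on the betting tree (von Stengel, 1996), and $\xi_\ell$ is its realization weight at leaf $\ell$. Plans $x=(x^1,\dots,x^K)$ and $y=(y^1,\dots,y^K)$ assign a public plan to each rank.

The exploitability $\mathrm{expl}$ of a plan is the amount by which its worst-case payoff falls below its owner's game value. Write

$$\mathrm{gap}(x,y)=\mathrm{expl}(x)+\mathrm{expl}(y),\qquad \theta(x,y)=P_{x,y}(\text{showdown}).$$

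The gap equals the sum of the two best-response values, and it vanishes exactly at equilibria. Checking and folding guarantees $-1$, so the game value lies in $[-1,1]$.

**Definition 3.2 (Least capacity).** The capacity against $y$ is

$$C_y(\varepsilon)=\max\{\theta(x,y):\mathrm{expl}(x)\le\varepsilon\}.$$

This is the capacity of Anonymous (2026) with every hand a target. Let $C_{\min}(S,r)$ be the infimum of $C_y(0)$ over games in $\mathcal G(S,r)$ and optimal $y$. Let $\theta_{\min}(S,r)\le C_{\min}(S,r)$ be the infimum of $\theta$ over all equilibria of these games.

Throughout, $\Lambda=\min\{1+\frac12\ln S,\ 2\sqrt r\}$.

## 4 Optimal Play Cannot Avoid Showdowns

**Theorem 4.1 (Showdown lower bounds).** *There is an absolute constant $c_0>0$ such that, in every game of $\mathcal G(S,r)$, every pair with $\mathrm{gap}(x,y)\le2^{-13}/\Lambda$ satisfies*

*(i) $\theta(x,y)\ge 1/(1024\,S)$;*

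*(ii) $\sqrt{\theta(x,y)}+1/K\ge c_0\exp\big(-\sqrt{(r\ln r)/2}\big)$.*

*At an equilibrium, moreover, $\theta(x,y)\ge\frac14c_0^2\exp(-\sqrt{2r\ln r})$ for every $K$.*

Some assumption on the deal is necessary. If both players know who would win, there can be an equilibrium in which the winner always bets and the loser always folds.

The proof starts from a fact about arbitrary two-player trees. An event of probability $p$ can be eliminated by removing a $\sqrt p$ fraction of each player's plan.

**Lemma 4.2 (Splitting).** *Let $\xi,\zeta$ be public plans of the two players and $E$ a set of leaves. If $\alpha,\beta\in[0,1]$ and $\alpha\beta\ge P_{\xi,\zeta}(E)$, then there are public plans with*

$$\xi=\alpha\xi'+(1-\alpha)\xi'',\qquad\zeta=\beta\zeta'+(1-\beta)\zeta'',$$

*such that $(1-\alpha)(1-\beta)\xi''_\ell\zeta''_\ell=0$ for every $\ell\in E$.*

Fix a pair $(x,y)$ with gap $\varepsilon$ and showdown rate $\theta$. Let $\pi_i(k,\xi)$ be player $i$'s expected payoff from holding rank $k$ and playing $\xi$ against the other player's plan. Let $U_i(k)=\max_\xi\pi_i(k,\xi)$. We also define these quantities for a fictitious rank $K+1$ that loses every showdown. Set

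$$H_i(k)=U_i(k)-U_i(K+1)\ge0,\qquad H=H_1+H_2,\qquad\Phi_k=\frac1K\sum_{j=k+1}^KH(j).$$

Thus $H(k)$ is the premium of rank $k$ over a worthless hand, summed over the two seats.

**Lemma 4.3 (Rare showdowns concentrate the premium).** *We have $\Phi_0\le\varepsilon+2\min\{1,S\theta\}$, and*

$$\Phi_k\le\varepsilon+\sqrt\theta\,H(k)\qquad(1\le k\le K).$$

The second inequality involves neither the stakes nor the size of the tree. Since $H(k)=K(\Phi_{k-1}-\Phi_k)$, it forces $\Phi_k$ to decay exponentially at equilibrium once $k/K$ exceeds $\sqrt\theta$.

The next lemma pushes in the opposite direction, because good hands can earn a premium just by calling. Define the nonincreasing function

$$\psi(z)=\min\{\sqrt S,\ (2-z^{1/r})^r\}\quad(0\le z<1),\qquad\psi(z)=0\quad(z\ge1).$$

**Lemma 4.4 (Passive defense).** *Let $\omega$ be a distribution on the ranks whose distribution function $F$ satisfies $0<F(1)<1$. For either player $i$,*

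$$\sum_k\omega(k)U_i(k)\ge1-\frac4K\sum_k\psi(F(k)).$$

Theorem 4.1 follows by choosing $\omega$ so that these two lemmas conflict when $\theta$ is too small. All proofs are in Appendix A.

## 5 Betting Trees That Almost Avoid Showdowns

**Theorem 5.1 (Nearly silent trees).** *Let $r\ge2$, and let $D$ be an integer with*

$$144\exp\Big(\frac{\ln^2S}{4(r-1)}\Big)\le D\le\sqrt{r-1}.$$

*For every $K\ge S^2$ there is a game in $\mathcal G(S,r)$ with $K$ ranks in which all plans $x,y$ satisfy*

$$\theta(x,y)\le3\,\mathrm{gap}(x,y)+e^{7D}/S.$$

The first round of this game is a long sequence of raises. A player who calls gives the other the sole right to bet in all later rounds. That right is valuable enough to make an early call a strict mistake for every hand. Both players therefore raise or fold until only the very best hands remain.

We build the game with hands $\eta$ uniform on $[0,1]$, smaller being stronger, and discretize afterwards. The *value* of a hand at a node is its payoff integrated over the opposing hands that reach the node, without normalization. Lebesgue measure is written $|\cdot|$.

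Fix $t\in(0,1]$, and suppose that only one player may bet. A *packet* is a part of that player's strategy, specified by a set $I\subseteq[0,t]$, a length $k\ge0$ and a factor $g>1$. The hands in $I$ multiply the stake by $g$ in each of $k$ consecutive rounds. With $\varphi=2g/(1+g)$, bluffs from $(t,1]$ are added so that the $j$-th bet is made by total mass $|I|\varphi^{k-j+1}$. A bluff that stops betting checks to showdown. The packet has mass $|I|\varphi^k$.

**Lemma 5.2 (Balanced packets).** *Against a packet that starts at stake $a$, a caller with hand $\eta\le t$ has value $-a|I|\varphi^k$ if it folds to one of the $k$ bets. Calling all of them yields this value plus $2ag^k|I\cap(\eta,1]|$.*

**Definition 5.3 (Endgame).** For an integer $D\ge3$, put $\delta=1/D$, $J=D^2$ and $\gamma=(1+\delta)/(1-\delta)$. In the *endgame at stake $b$*, player 1 may multiply the stake by $\gamma$ in each of $J$ rounds, and may not bet again after checking. Player 2 never bets or raises. Put $B_i=b\gamma^i$ and $t_i=t(1-\delta)^i$. Partition $[0,t]$ into

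$$I_0=(t_1/2,\,t],\qquad I_i=(t_{i+1}/2,\,t_i/2]\quad(0<i<J),\qquad I_J=[0,\,t_J/2],$$

and define

$$h(\eta)=2\sum_{i=0}^JB_i\,|I_i\cap(\eta,1]|,\qquad\mu=\frac1t\sum_{i=0}^J|I_i|(1+\delta)^i.$$

The number $\mu\ge1$ depends only on $D$.

**Lemma 5.4 (Endgame values).** *Suppose that player 1 enters the endgame with hands $[0,q]$, where $q\ge\mu t$, and player 2 with hands $[0,t]$. Let player 1 play the packets $(I_i,i,\gamma)$ and check its other hands. Let player 2 call the $i$-th bet exactly when $\eta\le t_i$. Then:*

*(a) player 1's best-response value is $-bt+h(\eta)$, and its strategy attains it;*

*(b) player 2's best-response value is at most $b(q-2\mu t)+h(\eta)$, and its strategy attains this for $\eta\le t$;*

*(c) $D/8\le\mu\le D$ and $\sum_i|I_i|\gamma^{i/2}\ge tD/4$.*

The endgame spreads the premium $h$ over many different stakes. This lets the same strong hands support many bluffs when they punish an early call, and it is what yields the constant $\sqrt2$ below.

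## 6 The Stack Law, the Round Law, and the Price of Silence

**Theorem 6.1 (Sharp laws).** *Let $Q$ be either $\theta_{\min}$ or $C_{\min}$.*

*(a) If $r\ge1+\ln^2S$, then $Q(S,r)=\Theta(1/S)$.*

*(b) With unrestricted stacks, $\inf_SQ(S,r)=\exp\big(-\sqrt{2r\ln r}+O(\sqrt r)\big)$.*

*(c) As $\min\{S,r\}\to\infty$, $\ -\ln Q(S,r)=(1+o(1))\min\{\ln S,\sqrt{2r\ln r}\}$.*

The exploitability needed to remove the remaining showdowns is far larger than their probability, but it also tends to zero.

**Theorem 6.2 (Price of silence).** *The infimum of $\mathrm{gap}(x,y)$, over games in $\mathcal G(S,r)$ and pairs with $\theta(x,y)=0$, is $\Theta(1/\Lambda)$.*

The tolerance in Theorem 4.1 is therefore optimal up to a constant factor.

## A PROOFS

**Proof of Lemma 4.2.** We induct on the height of the tree. If $\alpha=1$, $\beta=1$ or $P(E)=0$, take all the new plans equal to the original ones. These cases include a tree that is a single leaf.

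Otherwise $0<\alpha,\beta<1$. By symmetry, suppose that the root belongs to player 1, who chooses action $a$ with probability $\sigma_a$. Let $p_a$ be the probability of $E$ under the continuation plans after $a$, chosen arbitrarily where undefined. Since

$$\sum_a\sigma_a\min\{1,p_a/\beta\}\le P(E)/\beta\le\alpha,$$

we can choose $\alpha_a\in[\min\{1,p_a/\beta\},1]$ with $\sum_a\sigma_a\alpha_a=\alpha$.

Each subtree has a decomposition with weights $(\alpha_a,\beta)$. This is trivial if $\alpha_a=1$, and otherwise follows by induction because $\alpha_a\beta\ge p_a$. Let $\xi'$ choose $a$ with probability $\sigma_a\alpha_a/\alpha$, and let $\xi''$ choose it with probability $\sigma_a(1-\alpha_a)/(1-\alpha)$. Below the root, let all four plans follow their counterparts in the subtrees. The decomposition and the vanishing condition carry over leaf by leaf. □

**Proof of Lemma 4.3.** We have $\varepsilon=K^{-1}\sum_{k\le K}(U_1(k)+U_2(k))$ and $U_i(K+1)\ge-1$. Hence

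$$0\le\Phi_0=\varepsilon-U_1(K+1)-U_2(K+1)\le\varepsilon+2.\tag{1}$$

The case $k=K$ is trivial, so fix $0\le k<K$ and put $\lambda=(K-k)/K$. Let $\xi$ and $\zeta$ be the averages of $x^j$ and $y^j$ over $j>k$. Define the bilinear form

$$w(\xi,\zeta)=\sum_{\ell\text{ showdown}}c_\ell\,\xi_\ell\zeta_\ell,$$

where $c_\ell$ is the stake at $\ell$. Let $L_i(\cdot)=U_i(K+1)-\pi_i(K+1,\cdot)$, which is affine and nonnegative on public plans.

A rank affects the payoff only at showdown. So for any public plan $\chi$ and rank $j\le K$,

$$\pi_1(j,\chi)-\pi_1(K+1,\chi)=\frac1K\Big(w(\chi,y^j)+2\sum_{l>j}w(\chi,y^l)\Big),\tag{2}$$

and symmetrically for player 2. Apply this to $x^j$ and $y^j$ and sum over $j>k$. Every pair of ranks above $k$ receives total coefficient 2, which gives

$$\frac1K\sum_{j>k}\big(\pi_1(j,x^j)+\pi_2(j,y^j)\big)=\lambda\pi_1(K+1,\xi)+\lambda\pi_2(K+1,\zeta)+2\lambda^2w(\xi,\zeta).$$

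The regrets $U_1(j)-\pi_1(j,x^j)$ and $U_2(j)-\pi_2(j,y^j)$ are nonnegative, and their sum over all ranks is $K\varepsilon$. Therefore

$$\Phi_k\le\varepsilon+2\lambda^2w(\xi,\zeta)-\lambda\big(L_1(\xi)+L_2(\zeta)\big).\tag{3}$$

For $k=0$ this gives $\Phi_0\le\varepsilon+2S\theta$.

Now let $k\ge1$. Take $E$ to be the showdown leaves and $\alpha=\beta=\sqrt{P_{\xi,\zeta}(E)}$. The probability of a showdown with both ranks above $k$ is $\lambda^2\alpha^2$, so $\lambda\alpha\le\sqrt\theta$. By Lemma 4.2, each $\ell\in E$ has $\xi_\ell=\alpha\xi'_\ell$ or $\zeta_\ell=\alpha\zeta'_\ell$. Thus

$$w(\xi,\zeta)\le\alpha w(\xi',\zeta)+\alpha w(\xi,\zeta').$$

Rank $k$ is free to play $\xi'$. By (2), $U_1(k)\ge\pi_1(K+1,\xi')+2\lambda w(\xi',\zeta)$, that is,

$$2\lambda w(\xi',\zeta)\le H_1(k)+L_1(\xi').$$

Also $\alpha L_1(\xi')\le L_1(\xi)$, because $L_1$ is affine and nonnegative. The same two facts hold for player 2. Consequently

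$$2\lambda^2w(\xi,\zeta)\le\lambda\alpha H(k)+\lambda\big(L_1(\xi)+L_2(\zeta)\big).$$

Substituting into (3) cancels the terms $L_i$ and completes the proof. □

**Proof of Lemma 4.4.** Draw $V$ uniformly from $(0,1]$, and give player $i$ the rank $k$ with $F(k-1)<V\le F(k)$. The player never bets or raises. It tracks the stake $c$ and a threshold $R$, both initially 1. Facing a bet from $c$ to $c'$, it sets $R'=2cR/(c+c')$ and calls exactly when $V\le R'$ or $k=1$. Given $k$, this is a public plan, so its expected payoff is at most $\sum_k\omega(k)U_i(k)$.

Condition on the other player's rank $j$ and pure strategy. This fixes the sequence of bets made while player $i$ keeps calling. There are at most $r$ of them. For the $l$-th bet put $d_l=(c'-c)/(c'+c)$. At any stage, padding with zeros to $r$ factors,

$$R=\prod_l(1-d_l),\qquad cR=\prod_l(1+d_l).$$

Hence $cR^2\le1$, and so $cR\le\sqrt c\le\sqrt S$. With $\bar d$ the mean of the $d_l$, the AM–GM inequality gives $R\le(1-\bar d)^r$ and $cR\le(1+\bar d)^r$. It follows that

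$$cR\le\psi(z)\quad\text{whenever }0\le z<1\text{ and }R\ge z.\tag{4}$$

First ignore the exception for $k=1$. When the state is $(c,R)$, the values of $V$ that have folded contribute exactly $1-cR$ to the expected payoff. This holds initially, and it persists because $1-cR-c(R-R')=1-c'R'$.

Suppose that $j\ge2$, and let $(c,R)$ be the final state. If $R\le F(j-1)$, every surviving hand wins and the payoff is 1. Otherwise it is at least $1-2cR\ge1-2\psi(F(j-1))$ by (4). The exception for $k=1$ only raises the payoff, since rank 1 beats $j$.

Suppose that $j=1$, and let $(c,R)$ be the last state with $R\ge F(1)$. The exception has had no effect so far. Each surviving hand with $k>1$ loses $c$, either at showdown or by folding to the next bet. Rank 1 calls to the end and receives zero. The payoff is therefore at least $1-2cR\ge1-2\psi(F(1))$.

Averaging over $j$ proves the lemma. □

**Proof of Theorem 4.1.**

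*Step 1: bounds on $\psi$.* Since $u(2-u)\le1$, we have $\psi(z)\le1/z$. Let $\Psi(z)=\int_0^z\psi$. For $0<z\le1$, the substitution $u=(1-s)^r$ gives

$$\Psi(z)\le\int_0^z(2-u^{1/r})^r\,du=r\int_d^1(1+s)(1-s^2)^{r-1}\,ds,\qquad d=1-z^{1/r}.\tag{5}$$

At $z=1$ the right side equals $\frac12+(r+\frac12)\int_0^1(1-s^2)^r\,ds$. This is at most $\frac12+(r+\frac12)\sqrt{\pi/(4r)}\le2\sqrt r$. Integrating $\min\{\sqrt S,1/z\}$ also gives $\Psi(1)\le1+\frac12\ln S$. Thus $\Psi\le\Lambda$ everywhere.

*Step 2: the choice of $\omega$.* Put $N=256\Lambda$ and $\kappa=\max\{1,\lceil K\sqrt\theta\rceil\}$. For a parameter $0<a\le N$, define

$$\nu(k)=\min\Big\{N,\ a\,\frac{\kappa+k-1}{\kappa}\Big\},\qquad G(k)=\frac1K\sum_{l\le k}\nu(l).$$

Assume that $G(1)<1\le G(K)$, which is checked in each application below. Let $\omega$ have distribution function $F=\min\{G,1\}$, so that $\omega(k)\le\nu(k)/K$.

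The increments of $\nu$ lie in $[0,a/\kappa]$ and sum to at most $N$. Summation by parts and Lemma 4.3 give

$$\sum_k\omega(k)H(k)\le a\Phi_0+\sum_{k=1}^{K-1}\big(\nu(k+1)-\nu(k)\big)\Phi_k\le a\Phi_0+N\varepsilon+\frac{a\sqrt\theta}{\kappa}K\Phi_0\le2a\Phi_0+N\varepsilon.$$

By (1), some player $i$ has $U_i(K+1)\le\varepsilon/2$. Since $N\varepsilon\le1/32$, that player satisfies

$$\sum_k\omega(k)U_i(k)\le\frac\varepsilon2+3N\varepsilon+4a\min\{1,S\theta\}\le\frac18+4a\min\{1,S\theta\}.\tag{6}$$

The sequence $\nu$ is positive and concave, so $G(k)\ge k\nu(k)/(2K)$. Moreover, $\nu(k)\ge\min\{N,\ a\max(1,k/\kappa)\}$. Hence

$$\psi(F(k))\le\psi\Big(\frac{Nk}{2K}\Big)+\psi\Big(\frac{ak\max(1,k/\kappa)}{2K}\Big).$$

The first terms sum to at most $2K\Lambda/N=K/128$. The second term is at most $2K\kappa/(ak^2)$, so its sum over $k>\tau$ is at most $2K\kappa/(a\tau)$ for any integer $\tau\ge1$. Combining Lemma 4.4 with (6) now yields

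$$\frac34\le4a\min\{1,S\theta\}+4T+\frac{8\kappa}{a\tau},\qquad T=\frac1K\sum_{k=1}^{\tau}\psi\Big(\frac{ak}{2K}\Big).\tag{7}$$

*Step 3: part (i).* If $K>64$, take $a=64$ and $\tau=\kappa$. Then $G(1)<1\le G(K)$. Bound the first term of $T$ by $\psi(z)\le1/z$ and the others by $\psi\le\sqrt S$. This gives $T\le1/32+\sqrt{S\theta}$. By (7),

$$\tfrac12\le256\,S\theta+4\sqrt{S\theta},$$

which fails when $S\theta\le1/1024$.

If $K\le64$, rank 1 earns at least $1-1/K\ge1/2$ by checking and calling. Using the player $i$ chosen above,

$$\tfrac12-\tfrac\varepsilon2\le H(1)\le K\Phi_0\le64(\varepsilon+2S\theta),$$

and so $S\theta\ge1/512$.

*Step 4: part (ii).* Put $\sigma=\kappa/K\le\sqrt\theta+1/K$. We may assume that $\sigma\le1/32$. Take $a=1/16$ and $\tau=512\kappa$. Then $G(1)<1$ and $G(K)\ge\nu(K)/2\ge1$. Since $\psi$ is nonincreasing, $T\le32\Psi(16\sigma)$. Thus (7) gives

$$\Psi(16\sigma)\ge1/512.\tag{8}$$

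Using $1+s\le2s/d$ in (5) gives $\Psi(z)\le e^{-rd^2}/d$ for $z<1$. At $z_r=\exp(-\sqrt{(r\ln r)/2})$ we have

$$d=(1+o(1))\sqrt{\frac{\ln r}{2r}},\qquad rd^2=\tfrac12\ln r-o(1).$$

Hence $\Psi(z_r)\le(1+o(1))\sqrt{2/\ln r}$, uniformly in $S$. By (8), $16\sigma\ge z_r$ for all $r$ above an absolute constant $r_0$. For $r\le r_0$, the bound $\Psi(z)\le2^rz$ gives $\sigma\ge2^{-13-r_0}$. This proves (ii).

Finally, at an equilibrium rank 1 folds with probability zero. Otherwise, replacing its folds by checking and calling would turn strictly negative payoffs into nonnegative ones. Two hands of rank 1 therefore reach showdown, so $\sqrt\theta\ge1/K$. The last claim follows from (ii). □

**Proof of Lemma 5.2.** Put $c_j=ag^j$ and $m_j=|I|\varphi^{k-j+1}$, so that $m_{k+1}=|I|$. The definition of $\varphi$ gives

$$-c_{j-1}m_j=c_j(m_j-m_{j+1})-c_jm_{j+1}\qquad(1\le j\le k).$$

The left side is the value of folding to bet $j$. For $j<k$, the right side is the value of calling, beating the bluffs that stop, and folding to the next bet. For $j=k$, it is the value of calling, beating all bluffs, and losing to all of $I$. All these courses of action therefore have total value $-am_1$. Beating a part of $I$ at showdown adds $2c_k$ times its measure. The case $k=0$ is immediate. □

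**Proof of Lemma 5.4.** (a) Suppose that player 1 makes exactly $i$ bets. It collects $\sum_{j<i}B_j(t_j-t_{j+1})=B_it_i-bt$ from folds. At showdown it receives $-B_it_i+2B_i(t_i-\eta)_+$. Its value is thus $-bt+2B_i(t_i-\eta)_+$.

The affine functions $2B_{i-1}(t_{i-1}-\eta)$ and $2B_i(t_i-\eta)$ cross at $\eta=t_i/2$, and these crossing points decrease with $i$. So index $i$ is optimal on $I_i$, and every index is optimal for $\eta\ge t$. The upper envelope vanishes at $t$ and has slope $-2B_i$ on $I_i$, so it equals $h$.

(b) The packets have total mass $\mu t$. A hand $\eta\le t$ wins $b(q-\mu t)$ from the remaining hands. By Lemma 5.2, it receives at most $-b\mu t+h(\eta)$ from the packets. If $I_i$ meets $(\eta,1]$, then $\eta\le t_i$, so the stated strategy calls all $i$ bets and attains the bound. Values are nonincreasing in $\eta$, which extends the upper bound to $\eta>t$.

(c) Every $i$ satisfies $|I_i|\ge\delta t_i/2$. Also

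$$t_i(1+\delta)^i=t(1-\delta^2)^i,\qquad t_i\gamma^{i/2}=t(1-\delta^2)^{i/2},\qquad(1-\delta^2)^J\ge\tfrac14.$$

Summing over $i$ gives both lower bounds. In $\mu$, the terms $i=0$ and $i=J$ are at most $1$ and $1/2$, and each other term is at most $\delta/2$. So $\mu\le(3+D)/2\le D$. □

**Proof of Theorem 5.1.** We may assume that $S>e^{7D}$, since otherwise the bound holds in any game. Put $\rho=r-1$. Note that $J\le\rho$, $\mu\ge18$ and $\gamma^J\le e^{3D}$. Let $m$ be the largest integer with $\mu4^m\gamma^J\le S$. Then $m\ge1$ and

$$4^m>\frac{S}{4De^{3D}}.\tag{9}$$

*Step 1: the tree.* Put $n=2m+1$, $b_k=2^k$ for $0\le k<n$, and $b_n=b=\mu4^m$. The first round has nodes $v_0,\dots,v_n$. Player 1 acts at even indices and player 2 at odd ones. At $v_k$ the other player has contributed $b_k$, and the actor has these options:

- fold and lose $b_{k-1}$, if $k\ge1$;
- raise to $b_{k+1}$, leading to $v_{k+1}$, if $k<n$;
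- call, ending the round.

At $v_0$, a "call" is a check, after which player 2 can only check.

A call at $v_n$ starts the endgame at stake $b$. A call at $v_k$ with $k<n$ is *early*. After an early call, only the caller's opponent may bet. It may choose $i\in\{0,\dots,J\}$ and multiply the stake by $g_{k,i}=(B_i/b_k)^{1/\rho}$ in each of the $\rho$ remaining rounds. It may not bet again after checking. All stakes are at most $B_J\le S$.

*Step 2: the strategies.* Define $q_0=1$ and

$$q_{2i+1}=2^{-i}\ \ (0\le i\le m),\qquad q_{2i+2}=\frac{(\mu+1)^2}{6\mu^2}\,2^{-i}\ \ (0\le i<m),\qquad q_{n+1}=t=\frac{\mu+1}{2\mu^2}\,2^{-m}.$$

These numbers satisfy $t\le q_{k+2}\le q_k\le1$ and $\mu t\le q_n$. Direct substitution gives

$$(b_{k-1}+b_k)q_k=(b_k+b_{k+1})q_{k+2}\quad(1\le k<n),\qquad(b_{n-1}+b_n)q_n=2b\mu t.\tag{10}$$

At $v_k$ with $k<n$, the actor raises if $\eta\le q_{k+1}$ and otherwise folds. Since $q_1=1$, every hand raises at $v_0$. At $v_n$, player 2 calls if $\eta\le t$ and otherwise folds. The endgame is played as in Lemma 5.4. The actor at $v_k$ thus faces the hands $[0,q_k]$. The reply to an early call is defined next, and the early caller's own continuation is arbitrary.

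*Step 3: punishing an early call.* After a call at $v_k$, consider the packets $(I_i,\rho,g_{k,i})$, and let $M_k>t$ be their total mass. We use $2g/(1+g)=\sqrt g/\cosh(\frac12\ln g)$ and $\cosh u\le e^{u^2/2}$. Together with the hypothesis on $D$, these give

$$M_k\ge e^{-\ln^2S/(8\rho)}\sum_i|I_i|\sqrt{B_i/b_k}\ \ge\ \frac{12}{\sqrt D}\cdot\frac{D}{4}\cdot\frac{t\sqrt b}{\sqrt{b_k}}\ \ge\ \frac{3}{2\sqrt{b_k}}\ \ge\ q_k.$$

Here we also used Lemma 5.4(c), the bound $t\sqrt b\ge1/(2\sqrt\mu)\ge1/(2\sqrt D)$, and $q_k\sqrt{b_k}\le\sqrt2$ for $k<n$.

Multiply all bluff masses in these packets by $f=(q_k-t)/(M_k-t)\in[0,1]$. The resulting strategy uses exactly the available hands $[0,q_k]$, and it is the reply to the early call.

Fix any strategy of the caller and a hand $\eta\le t$. Its value is affine in $f$. At $f=1$ it is at most $-b_kM_k+h(\eta)$, by Lemma 5.2. At $f=0$ it is at most $-b_kt+h(\eta)$, since against packet $i$ folding yields at most $-b_k|I_i|$ and calling to the end yields $-B_i|I_i|+2B_i|I_i\cap(\eta,1]|$. Interpolating, and using monotonicity in $\eta$ for $\eta>t$, we find that for every hand

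$$\text{an early call at }v_k\text{ has value at most }-b_kq_k+h(\eta).\tag{11}$$

*Step 4: equilibrium.* Put $d_0=1-3q_2$ and $d_k=-b_{k-1}q_k$ for $k\ge1$. We show by backward induction that the actor's best-response value at $v_k$ is $d_k+h(\eta)$, and that its strategy attains it.

At $v_n$, folding has value $d_n$, and $b(q_n-2\mu t)=d_n$ by (10). The claim follows from Lemma 5.4(b).

At $v_k$ with $k<n$, raising has value

$$b_k(q_k-q_{k+2})-b_{k+1}q_{k+2}+h(\eta)=d_k+h(\eta).$$

The left side comes from the induction hypothesis at $v_{k+2}$, or from Lemma 5.4(a) when $k=n-1$. The equality is (10), or the definition of $d_0$. Folding has value $d_k$, and it is prescribed only for hands with $h(\eta)=0$.

By (11), an early call is worse than raising by at least $d_k+b_kq_k$. This equals $b_kq_k/2\ge1/3$ for $1\le k<n$, and it equals $2-3q_2\ge1/3$ for $k=0$. The strategies therefore form an equilibrium. Against it, raising is always optimal, and an early call costs every hand at least $1/3$.

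*Step 5: arbitrary plans.* Take any pair of plans, each viewed as a joint distribution of a hand and a pure strategy. Let $e_i$ be the probability that player $i$'s pure strategy raises until it makes an early call. Let $z_i$ be the probability that it raises at all of its nodes among $v_0,\dots,v_{n-1}$. A showdown requires an early call or a visit to $v_n$, so

$$\theta\le e_1+e_2+z_1z_2.$$

Playing each plan against the equilibrium of Step 4 shows that $e_1+e_2\le3\,\mathrm{gap}$.

To bound $z_i$, we may assume that the gap is at most 1. Let the other player, holding $\eta$, raise at each $v_k$ where it can and otherwise check or call. An unbeatable hand would earn at least $4^mz_i$ this way, so hand $\eta$ earns at least $4^mz_i-2S\eta$. Use this strategy for $\eta\le4^mz_i/(2S)$, and check or fold with the other hands. The expected payoff is at least

$$-1+\frac{16^mz_i^2}{4S}.$$

It is also at most 2, because the game value and the gap are each at most 1. Thus $z_i^2\le12S/16^m$. By (9),

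$$\theta\le3\,\mathrm{gap}+192D^2e^{6D}/S.\tag{12}$$

*Step 6: finite decks.* Identify the ranks with $K$ equal subintervals of $[0,1]$. Plans of the finite game become step functions, with the same payoffs and showdown rates. Against a step function, averaging any continuous-deck plan over each subinterval changes its payoff by at most $S/K$, since only showdowns within a single subinterval are affected. The continuous gap therefore exceeds the finite gap by at most $2S/K\le2/S$. The theorem follows from (12), because $192D^2e^{6D}+6\le e^{7D}$ for $D\ge144$. □

**Proof of Theorem 6.1.** Theorem 4.1 gives all the lower bounds on $\theta_{\min}$. Theorem 5.1 gives $C_{\min}(S,r)\le e^{7D}/S$ for every admissible $D$, so it remains to choose the parameters.

(a) If $\ln S\le185$, the upper bound is trivial. Otherwise $D=185$ is admissible, since $144e^{1/4}<185$.

(b) For large $r$, take $D=\lfloor\sqrt{r-1}\rfloor$ and define $S$ by $\ln^2S=4(r-1)\ln(D/144)$. Then $\ln^2S=2r\ln r-O(r)$, so $\ln S-7D=\sqrt{2r\ln r}-O(\sqrt r)$.

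(c) Let $L=\min\{\ln S,\sqrt{2r\ln r}\}$ and fix $\beta\in(0,1)$. Use the smaller stack $S'=e^{(1-\beta)L}$ and

$$D=\Big\lceil144\exp\Big(\frac{\ln^2S'}{4(r-1)}\Big)\Big\rceil.$$

If $L\le\sqrt r$, then $D=O(1)$. Otherwise $D=O(r^{(1-\beta)/2})$. In both cases $D=o(L)$, and eventually $D\le\sqrt{r-1}$. Hence $-\ln C_{\min}(S,r)\ge(1-\beta-o(1))L$. Let $\beta\to0$. □

**Proof of Theorem 6.2.** The lower bound follows from Theorem 4.1(i). For the upper bound, let player 1 either bet to stake 2 in the first round or check to showdown. Player 2 cannot bet or raise. If player 1 always bets and player 2 always folds, then $\theta=0$, and player 1's best-response value is 1.

Put $D=\lfloor\min\{\sqrt{r-1},\frac13\ln(S/2)\}\rfloor$. If $D<3$, then $\Lambda=O(1)$, and allowing no further bets gives a gap of at most 3.

Otherwise $D=\Theta(\Lambda)$. Let a call start the endgame at stake $b=2$, and let player 1 follow Lemma 5.4 with $t=1/\mu$ and $q=1$. On the continuous deck, player 2's best-response value with hand $\eta$ is at most $\max\{-1,-2+h(\eta)\}\le-1+h(\eta)$. The gap is therefore at most

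$$\int_0^1h=2\sum_iB_i\int_{I_i}\eta\,d\eta\le2\sum_iB_it_i|I_i|=2b\mu t^2=\frac4\mu\le\frac{32}D.$$

Now take $K\ge SD$ and average player 1's plan over each rank. The showdown rate remains zero. As in Step 6 above, the payoff of any finite-deck reply changes by at most $S/K$. The gap is at most $33/D$. □

## B CONCLUSION

In ranked poker, the free capacity against an optimal opponent is always positive. Its smallest value is of order $1/S$ when rounds are plentiful, and is $\exp(-\sqrt{2r\ln r}+O(\sqrt r))$ when stacks are unrestricted. Eliminating showdowns altogether requires total exploitability of order $1/\min\{\log S,\sqrt r\}$, and on suitable trees that amount suffices.

The best constant for a single betting round remains open. So does the extension to community cards: Lemma 4.2 uses the absence of public chance moves, and Lemma 4.4 uses a fixed order of hands.
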